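# False Alarms and Weak Changes in Window-Limited CUSUM with Variational Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Window-limited CUSUM with a variational-inequality (VI) estimate is first-order optimal for a fixed change in a generalized linear model, but its known delay bounds require a positive post-change drift. We determine its run length when the drift is negative, because there is no change or because the change is too weak for the window. The baseline is assumed to lie in the interior of the feasible set. Let $w$ be the window length, $b$ the threshold, $I$ the information per observation, and $\tau$ the effective dimension of the estimator. We show that the average run length has order $we^b$. For $b=o(w^2)$ it is asymptotic to $2we^b/\tau$, the fit at a false alarm has an explicit Brownian limit law, and a change first affects the run length when $wI$ has order $b^{-3/2}$. If $wI\to\lambda\in(0,\tau/2)$, the delay in units of windows is a power of the average run length. We compute the exponent $\alpha(\lambda)$ and show that $1-\alpha(\lambda)$ has order $\lambda^{2/3}$ for small $\lambda$.

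## 1 Introduction

A monitor for a regression relationship spends most of its time on data that have changed little or not at all. Its behavior on such data determines its threshold, the meaning of its alarms, and the smallest change it can notice.

Page's CUSUM [2] requires a known post-change law. Window-limited CUSUM (WLCUSUM) [4] replaces that law by a fit to the last $w$ observations. Lee and Xie [1] obtain the fit from a monotone variational inequality [14] and prove first-order optimality in generalized linear models (GLMs). Their central quantity is the effective information $I_w$, which equals $I$ minus the expected Kullback–Leibler loss of the fit. Their delay bound needs $I_w>0$.

Some of their own experiments appear to lie outside that range. With dimension $d=2$, $w=32$ and $I=0.02$, the leading-order loss $d/(2w)$ exceeds $I$. The detector nevertheless stops about five times sooner than it does without a change. This suggests a question: *what governs the run length when estimation costs more information than the change supplies?*

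Earlier WLCUSUM analyses do not address this regime. Xie, Moustakides and Xie [4] assume positive drift and explicitly exclude feasible sets that contain the baseline. The bound for shrinkage estimators in [5] also assumes positive drift. The mixture over windows in [6] improves the delay for a fixed change. These works bound the average run length (ARL) below by $e^b$, and [1] gives $w+e^b$. The ARL approximation in [7], for a modified statistic, leaves its prefactor unspecified. Vanishing changes are studied in [13] for the classical CUSUM, which has no estimation window.

We use several classical ideas. The function $e^b-b-1$ in our first bound comes from the continuous-time CUSUM identities of Moustakides [8]. Changing measure so that each observation is drawn from the preceding estimate is the method of Robbins and Siegmund [9] and Lorden and Pollak [10]; see also [11] on adaptive CUSUM run lengths. For i.i.d. increments with negative drift, it is well known that a root of the cumulant generating function determines the run length [12].

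In this work, we give sharp run-length asymptotics for the sliding window. The estimates in [9, 10] use growing samples and settle down, whereas a sliding estimate that is fed its own predictions keeps moving. We prove that it performs a slow Brownian motion. This yields the exact ARL, the law of the fit at a false alarm, and the smallest change that alters the run length. For larger changes with negative drift, we compute the delay exponent as a spectral integral. To our knowledge, these results are new even for a Gaussian mean estimated by a moving average.

## 2 Setup

The observations $Z_t=(X_t,Y_t)$ are independent, with $X_t\sim Q$ in $\mathbb R^d$. The response has conditional density $p_\theta(\cdot\mid X_t)$ and mean $h(X_t^\top\theta)$. The parameter equals a known $\theta_\infty$ up to time $\nu$ and an unknown $\theta_0\in\Theta$ afterwards. We write $\mathbb P_\nu,\mathbb E_\nu$ for this law, with $\nu=\infty$ meaning no change, and $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$. Put

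$$
K(\theta,\theta')=\mathbb E_Q D_{\rm KL}\{p_\theta(\cdot\mid X)\,\|\,p_{\theta'}(\cdot\mid X)\},\qquad I=K(\theta_0,\theta_\infty).
$$

A stopping time $T$ has ARL $\mathbb E_\infty T$ and Lorden delay [3]

$$
\mathcal D(T)=\sup_{\nu\ge0}\operatorname*{ess\,sup}\mathbb E_\nu[(T-\nu)^+\mid\mathcal F_\nu].
$$

In all limits the model, $\Theta$ and $\theta_\infty$ are fixed, while $\theta_0$ may depend on $w$ and $b$.

## 3 VI-WLCUSUM and its self-generated stream

Let $\mathbf z_t=(Z_{t-w+1},\dots,Z_t)$ be the current window, and let

$$
F_t(\theta)=\frac1w\sum_{i=t-w+1}^tX_i\{h(X_i^\top\theta)-Y_i\}.
$$

The procedure of [1] uses a fit $\widehat\theta_t\in\Theta$ satisfying

$$
\langle F_t(\widehat\theta_t),\theta-\widehat\theta_t\rangle\ge-\epsilon_t|\theta-\widehat\theta_t|,\qquad\theta\in\Theta,\tag{1}
$$

where $|\cdot|$ is the Euclidean norm. Starting from $S_w=0$, it computes

$$
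\ell_t=\log\frac{p_{\widehat\theta_{t-1}}(Y_t\mid X_t)}{p_{\theta_\infty}(Y_t\mid X_t)},\qquad S_t=S_{t-1}^++\ell_t,\qquad T=T_b=\inf\{t>w:S_t\ge b\}.
$$

The mean increment is $I_w=I-\mathbb E_0K(\theta_0,\widehat\theta_w)$ under $\mathbb P_0$. Under $\mathbb P_\infty$ it is $-K_w$, where $K_w=\mathbb E_\infty K(\theta_\infty,\widehat\theta_w)$. When the same map is applied to every window, $\mathcal D(T_b)=\mathbb E_0T_b$ [4, Lemma 4].

Our analysis decomposes an alarm over the restarts of the statistic. Write $U_t=\sum_{i=w+1}^t\ell_i$, $W_t=S_t^+$ and $\Delta_t=(-S_t)^+$. Define restart weights $q_w=1$ and $q_t=1-e^{-\Delta_t}$ for $t>w$. Then

$$
e^{W_t}=e^{W_{t-1}+\ell_t}+q_t,\qquad\text{so}\qquad e^{W_T}=\sum_{i=w}^{T-1}q_i\,e^{U_T-U_i}.\tag{2}
$$

Let $\mathbb P_*^{\mathbf z}$ be the law of the following *self-generated stream*. At time $0$ the window is $\mathbf z$ and $S_0=U_0=0$. For $t\ge1$, draw $X_t\sim Q$ and then $Y_t\sim p_{\widehat\theta_{t-1}}(\cdot\mid X_t)$. Let $T$ be the first crossing of $b$, and put

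$$
\mathcal L_t=\prod_{i=1}^t\frac{p_{\theta_0}(Y_i\mid X_i)}{p_{\theta_\infty}(Y_i\mid X_i)}.
$$

Multiply the second identity in (2) by $e^{b-W_T}\phi(\widehat\theta_{T-1})$, with $\phi$ bounded, and condition the $i$th term on $\mathcal F_i$. We have $W_i=0$ whenever $q_i>0$, and $p_{\theta_0}e^{\ell_t}=p_{\widehat\theta_{t-1}}\,p_{\theta_0}/p_{\theta_\infty}$. If $T$ is finite under these laws, it follows that

$$
e^b\,\mathbb E_0\phi(\widehat\theta_{T-1})=\mathbb E_0\sum_{i=w}^{T-1}q_i\,\Phi(\mathbf z_i),\qquad\Phi(\mathbf z)=\mathbb E_*^{\mathbf z}\big[\mathcal L_Te^{b-W_T}\phi(\widehat\theta_{T-1})\big].\tag{3}
$$

This identity expresses a rare alarm through the typical behavior of the self-generated stream.

## 4 Theoretical Guarantees

We first treat false alarms, then barely noticeable changes, and then changes with $wI$ of constant order. All proofs are in Appendix A.

**Assumption 1 (Model and feasible set).** The response is Gaussian with known variance, binomial, or Poisson. With respect to a fixed measure,

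$$
p_\theta(y\mid x)=\exp\{y\,\eta(x^\top\theta)-\psi(\eta(x^\top\theta))\},
$$

where $\eta\in C^2(\mathbb R)$, $\eta'>0$ and $h=\psi'\circ\eta$. The covariates are bounded and $\mathbb E_QXX^\top$ is positive definite. The set $\Theta$ is compact and convex, with $\theta_\infty$ in its interior.

The link need not be canonical. The interior condition means that changes in every direction are monitored.

**Assumption 2 (Fixed-window estimation).** For each $w$, the fit is one deterministic measurable function of the window. It satisfies (1) with $\epsilon_t\le C/w$.

Evaluate $\eta'$, $h'$ and $\psi''\circ\eta$ at $X^\top\theta_\infty$, and define

$$
J=\mathbb E_Q[\eta'h'XX^\top],\qquad A=\mathbb E_Q[h'XX^\top],\qquad\Gamma=\mathbb E_Q[(\psi''\circ\eta)XX^\top],
$$

$$
\Sigma=J^{1/2}A^{-1}\Gamma A^{-1}J^{1/2},\qquad\tau=\operatorname{tr}\Sigma.
$$

Thus $J$ is the Fisher information and $\Sigma$ is the standardized asymptotic covariance of the VI estimator. By the matrix Cauchy–Schwarz inequality, its eigenvalues $v_1,\dots,v_d$ are at least one. They all equal one for a canonical link, and for any link when $\theta_\infty=0$.

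**Theorem 1 (Order of the ARL).** *For any fixed-window estimator whose fitted densities have the same support as the baseline, and for which $0<K_w<\infty$,*

$$
\mathbb E_\infty T_b\ge\frac{e^b-b-1}{K_w}.\tag{4}
$$

*Under Assumptions 1–2, $wK_w\to\tau/2$, and $\mathbb E_\infty T_b\asymp we^b$ as $w,b\to\infty$ at any relative rate.*

The window therefore multiplies the ARL, whereas it only adds to the bound in [1]. A target ARL $\gamma\gg w$ requires the threshold $b=\log(\gamma/w)+O(1)$.

For the next two theorems, let $x$ be a Brownian motion in $\mathbb R^d$ with $x(0)=0$ and covariance $4\Sigma$ per unit time. Define $\varsigma$ and $\Psi$ by

$$
\frac12\int_0^\varsigma|x(r)|^2\,dr=1,\qquad\Psi(\mu)=\mathbb E\exp\Big\{\mu^\top\int_0^\varsigma x(r)\,dr\Big\}.
$$

**Theorem 2 (Exact ARL and the fit at a false alarm).** *Under Assumptions 1–2, let $b\to\infty$ with $b=o(w^2)$. Then*

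$$
\mathbb E_\infty T_b\sim\frac{2w}{\tau}\,e^b,
$$

*and, under $\mathbb P_\infty$,*

$$
w^{1/2}b^{-1/4}J^{1/2}(\widehat\theta_{T_b-1}-\theta_\infty)\Rightarrow x(\varsigma).
$$

**Corollary 1 (False alarms can be recognized).** *In the setting of Theorem 2, $\widehat\theta_{T_b-1}\to\theta_\infty$ in $\mathbb P_\infty$-probability. For fixed $\theta_0\ne\theta_\infty$, $\widehat\theta_{T_b-1}\to\theta_0$ in $\mathbb P_0$-probability. If $\Sigma$ is the identity, the Wald statistic $\mathcal W=w|J^{1/2}(\widehat\theta_{T_b-1}-\theta_\infty)|^2$ satisfies*

$$
\frac{\mathcal W^2}{32\,b}\Rightarrow\chi^2_{1+d/2}\qquad\text{under }\mathbb P_\infty.
$$

Page's CUSUM raises a false alarm when the data imitate the post-change law. Here the fit at a false alarm is asymptotically the baseline itself. This holds in particular for $\sqrt b\ll w\ll b$, where the procedure is first-order optimal.

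**Theorem 3 (The smallest noticeable change).** *In the setting of Theorem 2, suppose that $w^{1/2}b^{3/4}J^{1/2}(\theta_0-\theta_\infty)\to\mu\in\mathbb R^d$. Then $\Psi(\mu)<\infty$ and*

$$
\frac{\mathcal D(T_b)}{\mathbb E_\infty T_b}\longrightarrow\frac1{\Psi(\mu)}.
$$

*Moreover, $\Psi(0)=1$, $\Psi(\mu)>1$ for $\mu\ne0$, and $\Psi(\mu)\to\infty$ as $|\mu|\to\infty$.*

Since $wb^{3/2}I\to|\mu|^2/2$, the detector responds to information smaller by a factor of order $b^{3/2}$ than is needed for positive drift. The theorem also shows that a baseline error of size $o(w^{-1/2}b^{-3/4})$ leaves the ARL asymptotically unchanged.

For larger changes, let $k(\omega)=\int_0^1e^{-i\omega r}dr$ be the transfer function of the window. For $0<s<1$, put

$$
G(s)=\frac1{4\pi}\sum_{j=1}^d\int_{\mathbb R}\log\Big\{1+s(1-s)\,v_j\frac{|k(\omega)|^2}{|1-sk(\omega)|^2}\Big\}\,d\omega.\tag{5}
$$

The proof shows that $(1-s)G(s)/s$ decreases strictly from $\tau/2$ to $0$. For $0<\lambda<\tau/2$, define $\alpha(\lambda)\in(0,1)$ by

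$$
\frac{1-\alpha}{\alpha}\,G(\alpha)=\lambda,\tag{6}
$$

and set $\alpha(\lambda)=0$ for $\lambda\ge\tau/2$.

**Theorem 4 (Delay with negative effective information).** *Under Assumptions 1–2, let $w,b\to\infty$ at any relative rate, with $wI\to\lambda\in(0,\infty)$. Then $wI_w\to\lambda-\tau/2$ and, with $\gamma=\mathbb E_\infty T_b$,*

$$
\mathcal D(T_b)=w\,e^{\{\alpha(\lambda)+o(1)\}b}=w\Big(\frac\gamma w\Big)^{\alpha(\lambda)+o(1)}.
$$

Below $\lambda=\tau/2$, the delay is polynomial in the ARL, so the positive-drift condition in earlier bounds cannot be removed. Every $\lambda>0$ nevertheless shortens the run by a power of $\gamma/w$.

**Corollary 2 (Two-thirds law and the role of efficiency).** *As $\lambda\downarrow0$,*

$$
1-\alpha(\lambda)\sim\Big(\frac{\lambda}{\operatorname{tr}\Sigma^{1/2}}\Big)^{2/3}.
$$

*Wherever $\alpha$ is positive, it is strictly increasing in each $v_j$.*

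For a fixed change, the efficiency of the estimator has no first-order effect on delay. For a weak change, it alters the exponent.

### 4.1 Gaussian example

Let $d=1$ and $Y=h(X\theta)+\varepsilon$, with Gaussian noise and bounded $X$. Then

$$
\tau=\frac{\mathbb E[h'(X\theta_\infty)^2X^2]\;\mathbb E[X^2]}{\{\mathbb E[h'(X\theta_\infty)X^2]\}^2}.
$$

This exceeds one unless $h'(X\theta_\infty)$ is almost surely constant on $\{X\ne0\}$. For $1/2<\lambda<\tau/2$, the VI detector has polynomial delay. An estimator with the efficient loss $\{1+o(1)\}/(2w)$ has positive drift in the same range.

### 4.2 Softplus-Poisson example

The second experiment in [1] uses $h(z)=\log(1+e^z)$, uniform covariates, $\theta_\infty=0$, and a ball centered at zero as $\Theta$. Assumption 1 holds after summing the conditionally independent responses. Here $\Sigma$ is the identity, so $\tau=d$ and the chi-square law of Corollary 1 applies.

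## 5 Numerical illustration

We evaluate the leading-order formulas at $w=32$ and $\gamma=1000$, the values used in that experiment. The last column solves (4) with $K_w$ replaced by $d/(2w)$. These are formula values, not simulations.

| $d$ | Critical information $d/(2w)$ | Threshold from $w+e^b$ | Threshold from (4) |
|---|---|---|---|
| 1 | 0.016 | 6.88 | 2.98 |
| 2 | 0.031 | 6.88 | 3.58 |

Three rows of Table 2 in [1] fall below the critical information, namely those with $d=2$ and $I=0.02$. They include the only row in which a non-oracle competitor is faster. The comparison is qualitative, since that experiment uses moderate $w$ and $b$ and a fixed iteration budget.

## 6 Conclusion

When its drift is negative, VI-WLCUSUM is governed by two signal scales. A change first alters the run length when $wI$ has order $b^{-3/2}$, and the delay remains polynomial until $wI$ reaches $\tau/2$. False alarms arise from a slow diffusion of the fit near the baseline.

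When $b$ is of order $w^2$ or larger, we have the order of the ARL but not its constant. This range includes the window $w\asymp\sqrt b$ recommended in [4]. We have not treated $b^{-3/2}\ll wI\ll1$, and at $\lambda=\tau/2$ we identify only the exponent. Clipped links, unbounded covariates and warm starts are outside our assumptions.

## A Proofs

Positive constants $c,C$ do not depend on $w$, $b$ or the initial window. Except in the proof of (4), $w$ and $b$ are sufficiently large. We write $\|\cdot\|_p$ for the $L^p$ norm, $\vartheta_t=\widehat\theta_t-\theta_\infty$ and $\delta=\theta_0-\theta_\infty$. The case $\delta=0$ gives $\mathbb P_0=\mathbb P_\infty$.

### A.1 Preliminary estimates

Define

$$
m(\theta)=\mathbb E_Q[X\{h(X^\top\theta)-h(X^\top\theta_\infty)\}],\qquad\varphi_i(\theta)=X_i\{Y_i-h(X_i^\top\theta)\}+m(\theta).
$$

Assumption 1 gives $m(\theta_\infty)=0$ and $\nabla m(\theta_\infty)=A$. On $\Theta$, it also gives $\langle m(\theta)-m(\theta'),\theta-\theta'\rangle\ge c|\theta-\theta'|^2$ and $K(\theta,\theta')\asymp|\theta-\theta'|^2$. By Taylor expansion,

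$$
K(\theta,\theta')=\tfrac12|J^{1/2}(\theta-\theta')|^2+O(|\theta-\theta_\infty|^3+|\theta'-\theta_\infty|^3).\tag{7}
$$

Each law that we use draws $Y_i$ from $p_{g_i}$ for some predictable $g_i\in\Theta$. Put $\xi_i(\theta)=\varphi_i(\theta)-m(g_i)$ and $\xi_i=\xi_i(g_i)=X_i\{Y_i-h(X_i^\top g_i)\}$. Then

$$
F_t(\theta)=m(\theta)-\frac1w\sum_{i=t-w+1}^t\{m(g_i)+\xi_i(\theta)\}.\tag{8}
$$

For fixed $\theta$, the $\xi_i(\theta)$ are martingale differences with bounded moments of every order. Their first two derivatives are bounded martingale differences. On a ball containing $\Theta$, Morrey's inequality gives $\sup|f|^p\le C\int(|f|^p+|\nabla f|^p)$ for $p>d$. Applying Burkholder's inequality under the integral yields, for every $p<\infty$,

$$
\Big\|\max_{l\le2w}\sup_{\theta\in\Theta}\Big|\sum_{i=t+1}^{t+l}\xi_i(\theta)\Big|\Big\|_p\le C_p\sqrt w,\quad\text{and likewise for }\nabla\xi_i(\theta).\tag{9}
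$$

We also need an overshoot bound. Given $\mathcal F_{t-1}$ and $X_t$, we can write $\ell_t=\kappa(Y_t-y_0)$ with $|\kappa|\le C|\vartheta_{t-1}|$ and $|y_0|\le C$. On $\{T\ge t\}$, an alarm at $t$ is therefore an event $\{Y_t\ge y\}$ with $y\ge-C$, or $\{Y_t\le y\}$ with $y\le C$.

Conditionally on such an event, $|Y_t-y|$ has uniformly bounded exponential moments of each order. This is immediate for binomial responses. For Gaussian responses, the excess over a level beyond the mean is dominated by a half-normal variable. For a Poisson response with mean $u$, use $\mathbb P(Y=j+l)/\mathbb P(Y=j)\le u^l/l!$. Summing over $t$ gives, under any of our laws for which $T$ is finite,

$$
\mathbb E[e^{W_T-b}-1]\le C\,\mathbb E|\vartheta_{T-1}|\le C.\tag{10}
$$

**Lemma 1.** *Suppose $wI\to\lambda\in[0,\infty)$, and put $\bar T=\mathbb E_0T/w$. Under $\mathbb P_0$:*

*(a) $\|\widehat\theta_t-\theta_0\|_p\le C_pw^{-1/2}$. For fixed $L$, uniformly in $w\le t\le Lw$,*

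$$
\widehat\theta_t-\theta_0=\frac1wA^{-1}\sum_{i=t-w+1}^t\xi_i+O_P(1/w).
$$

*(b) $wI_w\to\lambda-\tau/2$.*

*(c) $\bar T<\infty$ and $\mathbb E_0\sum_{i=w}^{T-1}q_i\le C\bar T$. If $\bar T/b\to\infty$, then*

$$
\mathbb E_0\sum_{i=w}^{T-1}q_i=\{\tau/2-\lambda+o(1)\}\bar T.
$$

*Proof.* Test (1) at $\theta_0$ and use (8) to obtain

$$
c|\widehat\theta_t-\theta_0|\le\sup_\theta\Big|\frac1w\sum_{i=t-w+1}^t\xi_i(\theta)\Big|+\frac Cw.
$$

By (9), the moment bound follows. It holds for every $\theta_0\in\Theta$, and also for the maximum over $O(w)$ consecutive times. As $\delta=O(w^{-1/2})$, these fits are all interior with probability tending to one. At an interior fit, (1) gives $|F_t(\widehat\theta_t)|\le C/w$. Expanding (8) at $\theta_0$ and using (9) for the gradients proves (a). Part (b) follows from (7), the central limit theorem and uniform integrability.

For (c), note that $K_w>0$ by (b) with $\delta=0$. Hence $U_t\to-\infty$ almost surely under $\mathbb P_\infty$, while $\mathbb E_\infty e^{U_t}=1$. Dominated convergence then forces $\mathbb P_\infty(U_t\ge b)>0$ for some $t$. The same holds under $\mathbb P_0$ by equivalence on $\mathcal F_t$. Independent trials on successive groups of $t$ observations give

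$$
\mathbb E_0T\le\frac{t}{\mathbb P_0(U_t\ge b)},\tag{11}
$$

so $\bar T<\infty$.

Call $(jw,(j+1)w]$ block $j$. Let $\Upsilon_j\ge0$ be one fixed function of $Z_{(j-1)w+1},\dots,Z_{(j+1)w}$. It is independent of $\{T>(j-1)w\}$, so

$$
\mathbb E_0\sum_{j=1}^{\lceil T/w\rceil}\Upsilon_j\le2\bar T\,\mathbb E_0\Upsilon_1.\tag{12}
$$

These blocks cover $(w,T+w]$.

Let $R_j$ be the range of $U$ on $[jw,(j+1)w]$. By (a), $\|\ell_t\|_4\le Cw^{-1/2}$ and $\|\mathbb E_0[\ell_t\mid\mathcal F_{t-1}]\|_2\le C/w$. Doob's inequality gives $\|R_j\|_2\le C$. Since $\sum_{i\le t}\Delta_i=-\min_{i\le t}U_i$, the sum of $\Delta_i$ over block $j$ is at most $R_j$. As $q_i\le\Delta_i$ for $i>w$, (12) proves the upper bound in (c).

Applying (12) to $R_j^2$ gives $\mathbb E_0\max_{j\le\lceil T/w\rceil}R_j\le C\bar T^{1/2}$. This maximum bounds both $W_T-b$ and $|U_{T+w}-U_T|/2$. Also $\mathbb E_0U_{T+w}=I_w\mathbb E_0T$, because $\ell_t$ is independent of $\{T\ge t-w\}$; this is the delayed Wald identity of [1, 4]. Therefore

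$$
\mathbb E_0\sum_{t\le T}\Delta_t=\mathbb E_0(W_T-U_T)=-wI_w\bar T+O(b+\bar T^{1/2}).
$$

Finally, for $t>w$ we have $0\le\Delta_t-q_t\le\Delta_t^2\le w^{-1/3}\Delta_t+w^{2/3}\ell_t^4$. By (12), the expected sum of these differences is $O(w^{-1/3}\bar T)$. Together with (b), this proves (c). ∎

### A.2 Proof of Theorem 1

Let $f(z)=e^z-z-1\ge0$. We have $f(W_t)\le f(S_t)$ and $\mathbb E_\infty[e^{\ell_t}\mid\mathcal F_{t-1}]=1$. Thus

$$
\mathbb E_\infty[f(W_t)\mid\mathcal F_{t-1}]\le f(W_{t-1})+K(\theta_\infty,\widehat\theta_{t-1}).
$$

The last term is independent of $\{T\ge t-w\}$, an event that contains $\{T\ge t\}$. Hence, for every $N>w$,

$$
f(b)\,\mathbb P_\infty(T\le N)\le\mathbb E_\infty f(W_{T\wedge N})\le K_w\sum_{t>w}\mathbb P_\infty(T\ge t-w)=K_w\,\mathbb E_\infty T.
$$

If $\mathbb E_\infty T<\infty$, letting $N\to\infty$ proves (4). Otherwise (4) is trivial.

Under Assumptions 1–2, Lemma 1(b) gives $wK_w\to\tau/2$, so $\bar T\ge ce^b$ when $\delta=0$. By (2), $e^{W_t}-\sum_{i=w}^tq_i$ is a mean-zero $\mathbb P_\infty$-martingale. Since $W_{T\wedge N}\le W_T$, optional stopping and (10) give $\mathbb E_\infty\sum_{i<T}q_i\le Ce^b$. Lemma 1(c) now gives $\bar T\le Ce^b$. ∎

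### A.3 The self-generated stream

In this subsection $b\to\infty$ and $b=o(w^2)$. The time and space scales are

$$
n=\lceil w\sqrt b\rceil,\qquad a=b^{1/4}w^{-1/2}.
$$

They satisfy $a\to0$, $b\le na^2\sim b$ and $wa\sim\sqrt n$. For a window $\mathbf z=(Z_{1-w},\dots,Z_0)$, define its size by

$$
\rho(\mathbf z)=\max_{0\le l<w}\ \sup_{\theta\in\Theta}\Big|\frac1w\sum_{i=-l}^0\varphi_i(\theta)\Big|.
$$

**Lemma 2.** *Take any sequence of initial windows with $\rho=\rho(\mathbf z)=O(a)$. Under $\mathbb P_*^{\mathbf z}$ there are processes $x_w\Rightarrow x$ such that, for every fixed $r_0$,*

$$
\sup_{r\le r_0}\big|a^{-1}J^{1/2}\vartheta_{\lfloor nr\rfloor}-x_w(r)\big|\le C\rho/a+o_P(1).
$$

*Proof. A linear recursion.* Here $g_i=\widehat\theta_{i-1}$ for $i\ge1$. Set $g_i=\theta_\infty$ for $i\le0$, so that (8) remains an algebraic identity. Let $\sigma$ be the first $t\ge0$ with $\widehat\theta_t\in\partial\Theta$. Put $y_t=0$ for $t<0$, and for $t\ge0$ define

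$$
e_t=\frac1w\sum_{i=t-w+1}^t\xi_i(\widehat\theta_t)+F_t(\widehat\theta_t)\mathbf 1_{\{t<\sigma\}},\qquad y_t=\frac1w\sum_{j=1}^wy_{t-j}+e_t.\tag{13}
$$

By (8), $y_t=m(\widehat\theta_t)$ for $t<\sigma$, and $F_\sigma(\widehat\theta_\sigma)=m(\widehat\theta_\sigma)-y_\sigma$. Testing (1) at $\theta_\infty$ gives $|y_\sigma|\ge c|\vartheta_\sigma|-C/w$. As $\theta_\infty$ is interior,

$$
|y_\sigma|\ge c\quad\text{on }\{\sigma<\infty\}.\tag{14}
$$

Let $M_t=\sum_{i=1}^t\xi_i$, with $M_t=0$ for $t\le0$. Let $\mathcal B_j=\{jw,\dots,(j+1)w-1\}$, and put

$$
E_j=\max_{t\in\mathcal B_j}\Big\{|e_t|+\frac1w\max_{0\le l\le w}|M_t-M_{t-l}|\Big\}.
$$

By (9) and Burkholder's inequality, $E_j\le\rho\mathbf 1_{\{j=0\}}+E_j'$ with $\|E_j'\|_4\le Cw^{-1/2}$.

*Oscillation over a window.* On $\mathcal B_j$, split $y$ into the solution of (13) with zero forcing and the solution with zero values on $\mathcal B_{j-1}$. The second has norm at most $(1+1/w)^wE_j\le3E_j$. The first is, at each time, a convex combination of the values on $\mathcal B_{j-1}$.

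Let $l=\lfloor w/2\rfloor$. At the first $l$ times of $\mathcal B_j$, this combination gives weight at least $1/w$ to each of the last $l$ times of $\mathcal B_{j-1}$. Every later time of $\mathcal B_j$ averages over those first $l$ times, so its corresponding weights are at least $l/w^2$. All the combinations therefore share a mass of at least $l^2/w^2\ge1/9$.

Write $\operatorname{osc}_j$ for the diameter of $y$ on $\mathcal B_j$, and $\Omega_j$ for its diameter on $\mathcal B_{j-1}\cup\mathcal B_j$. We have shown that

$$
\operatorname{osc}_j\le\tfrac89\operatorname{osc}_{j-1}+6E_j,\qquad\Omega_j\le\operatorname{osc}_{j-1}+6E_j.
$$

Since $\operatorname{osc}_{-1}=0$, it follows that

$$
\Omega_j\le C\rho\,(8/9)^j+\Omega_j',\qquad\|\Omega_j'\|_4\le Cw^{-1/2}.\tag{15}
$$

*The nonlinear remainder.* Put $\tilde e_t=e_t-(M_t-M_{t-w})/w$, so that $|\tilde e_t|\le E_j$ on $\mathcal B_j$. For $j\ge1$, let $\widetilde E_j$ be the maximum of $|\tilde e_t|\mathbf 1_{\{t<\sigma\}}$ on $\mathcal B_j$, and set $\theta^\circ=\widehat\theta_{(j-1)w}$. For $t\in\mathcal B_j$ with $t<\sigma$,

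$$
\tilde e_t=\frac1w\sum_{i=t-w+1}^t\{\xi_i(\widehat\theta_t)-\xi_i(\theta^\circ)\}+\frac1w\sum_{i=t-w+1}^t\{\xi_i(\theta^\circ)-\xi_i(\widehat\theta_{i-1})\}\mathbf 1_{\{i\le\sigma\}}+O(1/w).
$$

By strong monotonicity of $m$, any two fits in $\mathcal B_{j-1}\cup\mathcal B_j$ before $\sigma$ differ by at most $C\Omega_j$. The first term is thus at most $C\Omega_j\sup_\theta|w^{-1}\sum_i\nabla\xi_i(\theta)|$. The summands of the second are martingale differences, because both arguments and the indicator are predictable. Each has norm at most $C\Omega_j$.

Use (9) and Cauchy–Schwarz for the first term, and Doob's inequality for the second. This gives $\mathbb E_*\widetilde E_j\le Cw^{-1/2}\|\Omega_j\|_2+C/w$. There are $O(\sqrt b)$ blocks up to time $r_0n$, so (15) yields

$$
\mathbb E_*\sum_j\widetilde E_j=O(\rho w^{-1/2}+\sqrt b/w)=o(a),\tag{16}
$$

where we used $\sqrt b/w=a^2$.

*Summing the recursion.* Summation of (13) gives the exact identity

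$$
\sum_{l=0}^{w-1}\Big(1-\frac lw\Big)y_{t-l}=\sum_{i=0}^te_i=\frac1w\sum_{l=0}^{w-1}M_{t-l}+\sum_{i=0}^t\tilde e_i.
$$

The weights on the left sum to $(w+1)/2$. Hence, for $t\in\mathcal B_j$ with $t\le\sigma$,

$$
\Big|y_t-\frac{2M_t}{w+1}\Big|\le\Omega_j+2E_0+4E_j+2\sum_{l=1}^j\widetilde E_l.
$$

By the fourth-moment bounds, the maxima of $E_j'$ and $\Omega_j'$ over $O(\sqrt b)$ blocks are $O_P(b^{1/8}w^{-1/2})=o_P(a)$. With (16), the right side is at most $C\rho+o_P(a)$, uniformly for $t\le\sigma\wedge r_0n$.

Also $\max_{t\le r_0n}|M_t|/w=O_P(a)$. Thus $y_t=O_P(a)$ up to time $\sigma\wedge r_0n$, and (14) shows that $\mathbb P_*(\sigma\le r_0n)\to0$. It follows that $\vartheta_t=A^{-1}y_t+O_P(a^2)$ uniformly for $t\le r_0n$.

The conditional covariance of $\xi_i$ is $\Gamma+O(|\vartheta_{i-1}|)$, and its fourth moment is bounded. By the martingale functional central limit theorem, $M_{\lfloor nr\rfloor}/\sqrt n$ converges to Brownian motion with covariance $\Gamma$. The lemma follows with $x_w(r)=2J^{1/2}A^{-1}M_{\lfloor nr\rfloor}/\{(w+1)a\}$. ∎

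**Lemma 3.** *Under the conditions of Theorem 3:*

*(a) $T$ is $\mathbb P_*^{\mathbf z}$-almost surely finite for every $\mathbf z$, and $\sup_{\mathbf z}\mathbb E_*^{\mathbf z}\mathcal L_T^2\le C$.*

*(b) Along any sequence of windows with $\rho(\mathbf z)=o(a)$,*

$$
\big(a^{-1}J^{1/2}\vartheta_{T-1},\ \log\mathcal L_T,\ W_T-b\big)\Rightarrow\Big(x(\varsigma),\ \mu^\top\!\int_0^\varsigma x(r)\,dr,\ 0\Big).
$$

*Proof.* (a) Put $V_t=\sum_{i=0}^{t-1}|\vartheta_i|^2$. The conditional mean $\mathbb E_*[e^{-\ell_t/2}\mid\mathcal F_{t-1}]$ is a Hellinger affinity. By Assumption 1 it is at most $e^{-c|\vartheta_{t-1}|^2}$. Hence $e^{cV_t-U_t/2}$ is a supermartingale. Since $U_t<b$ for $t<T$, its maximal inequality gives

$$
\mathbb P_*\Big(\sup_{t<T}V_t\ge v\Big)\le e^{b/2-cv}.\tag{17}
$$

Fix $C_1$ so that the right side is at most $e^{-b/2}$ at $v=C_1b$.

We claim that $\mathbb P_*^{\mathbf z}(V_{4n}\ge C_1b)\ge c$ for every $\mathbf z$. If $V_n<C_1b$, then $|\vartheta_i|^2$ averages at most $2C_1a^2$ on some $\mathcal B_j\subset[0,n)$. Since $\varphi_i(\theta)=m(\widehat\theta_{i-1})+\xi_i(\theta)$, the window generated by these fits has size at most $Ca$ plus a noise term controlled by (9). The maximum of the noise terms over these blocks is $o_P(a)$, uniformly in $\mathbf z$.

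So there is a constant $C_2$ such that, with probability $1-o(1)$, either $V_n\ge C_1b$ or $\rho(\mathbf z_t)\le C_2a$ for some $t\le n$. At the first such $t$, apply the strong Markov property and Lemma 2. That lemma is uniform over these windows, because it holds along every sequence of them. With positive probability, $x$ stays outside any given ball throughout $[1,2]$. Thus, with conditional probability at least $c$, we have $|\vartheta_i|^2\ge C_1a^2$ for $t+n\le i\le t+2n$. This proves the claim.

By (17), $\mathbb P_*^{\mathbf z}(T\le4n)\ge c$ for every $\mathbf z$. A positive initial value of the statistic can only shorten $T$. The Markov property therefore gives

$$
\mathbb P_*^{\mathbf z}(T>4jn)\le(1-c)^j.\tag{18}
$$

Now let $\kappa_t=\eta(X_t^\top\theta_0)-\eta(X_t^\top\theta_\infty)$. Expanding $\psi$ gives

$$
\log\mathbb E_*[(\mathcal L_t/\mathcal L_{t-1})^4\mid\mathcal F_{t-1},X_t]=4\kappa_t\{h(X_t^\top\widehat\theta_{t-1})-h(X_t^\top\theta_\infty)\}+O(|\delta|^2).
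$$

Hence $\mathcal L_t^4e^{-\Pi_t}$ is a supermartingale, where $\Pi_t=C|\delta|\sum_{i=0}^{t-1}(|\vartheta_i|+|\delta|)$. By Cauchy–Schwarz, $(\mathbb E_*\mathcal L_T^2)^2\le\mathbb E_*e^{\Pi_T}$. Since $|\delta|^2\le C/(nb)$, for each fixed $\varepsilon>0$ and large $b$,

$$
\Pi_T\le C\sqrt{(T/n)(V_T/b)}+CT/(nb)\le\varepsilon T/n+C_\varepsilon V_T/b.
$$

By (18), $\mathbb E_*e^{2\varepsilon T/n}\le C$ for small $\varepsilon$. By (17) and $V_T\le V_{T-1}+C$, every fixed exponential moment of $V_T/b$ is bounded for large $b$. Another application of Cauchy–Schwarz proves (a).

(b) The conditional mean of $\ell_t$ is $K(\widehat\theta_{t-1},\theta_\infty)$, and its conditional second moment is $O(|\vartheta_{t-1}|^2)$. Up to time $r_0n$, the martingale part of $U$ therefore has predictable variation $O_P(b)$. By Lemma 2 and (7),

$$
U_{\lfloor nr\rfloor}/b\Rightarrow\frac12\int_0^r|x|^2,
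$$

jointly with the rescaled fit. The limit is continuous, strictly increasing and unbounded. Since $W_t=U_t-\min_{i\le t}U_i$, the process $W_{\lfloor nr\rfloor}/b$ has the same limit. Hence $T/n\Rightarrow\varsigma$, jointly with the fit.

The increment of $\log\mathcal L_t$ has conditional second moment $O(|\delta|^2)$ and conditional mean

$$
\delta^\top J\vartheta_{t-1}+O(|\delta||\vartheta_{t-1}|^2+|\delta|^2).
$$

We have $naJ^{1/2}\delta\to\mu$, $n|\delta|a^2\to0$ and $n|\delta|^2\to0$. This gives the first two coordinates. The third follows from (10), because $\vartheta_{T-1}$ is bounded and tends to zero in probability. ∎

### A.4 Proofs of Theorems 2 and 3 and Corollary 1

*Proof of Theorems 2 and 3.* Lemmas 1 and 3 justify (3). Take $\phi(\theta)=f(a^{-1}J^{1/2}(\theta-\theta_\infty))$ with $f$ bounded and continuous. By Lemma 3(a), $|\Phi|\le C$ on all windows. The choice $f=1$ and Lemma 1(c) give $e^b\le C\bar T$. Since $wI\to0$, Lemma 1(c) then gives

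$$
\mathbb E_0\sum_{i<T}q_i\sim\tau\bar T/2.
$$

Call a window *good* if its size is at most $b^{1/8}w^{-1/2}$, which is $o(a)$. Lemma 3(b) and the uniform integrability in Lemma 3(a) show that, uniformly over good windows,

$$
\Phi(\mathbf z)\to\Phi_f:=\mathbb E\Big[f(x(\varsigma))\exp\Big\{\mu^\top\!\int_0^\varsigma x\Big\}\Big].
$$

They also show that $\Psi(\mu)<\infty$.

Under $\mathbb P_0$ we have $|m(\theta_0)|\le Cw^{-1/2}$. By (9), the probability that some bad window ends in a given block is $O(b^{-1/4})$. Apply (12) to $R_j$ times the indicator of this event. The expected total weight of bad windows is then at most $1+Cb^{-1/8}\bar T=o(\bar T)$. Identity (3) becomes

$$
e^b\,\mathbb E_0f(a^{-1}J^{1/2}\vartheta_{T-1})=\frac{\tau\bar T}2\{\Phi_f+o(1)\}.
$$

Taking $f=1$ gives $\mathbb E_0T\sim2we^b/\{\tau\Psi(\mu)\}$. Taking $\delta=0$ and general $f$ proves Theorem 2, and the ratio in Theorem 3 follows.

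Finally, symmetry gives $\Psi(\mu)=\mathbb E\cosh(\mu^\top\int_0^\varsigma x)$. For $\mu\ne0$ the argument is nonzero with positive probability, because $x$ can stay uniformly close to the path $r\mapsto r\mu$ on any bounded interval. Hence $\Psi(\mu)\ge1+c|\mu|^2$. ∎

*Proof of Corollary 1.* The first assertion follows from $a\to0$. For fixed $\theta_0$, the moment bound in Lemma 1(a) with $p=6$ and a union bound give $\max_{w\le t\le w^2}|\widehat\theta_t-\theta_0|\to0$ in probability. Hence $U_{w^2}/w^2\to I>0$ in probability, and $\mathbb P_0(T\le w^2)\to1$. This proves the second assertion.

When $\Sigma$ is the identity, put $\mathcal R=|x|^4/32$ and use the clock $d\mathsf c=|x|^2dr/2$. By Itô's formula, $\mathcal R$ has drift $(1+d/2)\,d\mathsf c$ and quadratic variation $4\mathcal R\,d\mathsf c$. In this clock it is a squared Bessel process of dimension $1+d/2$ started at zero. Its value at $\mathsf c=1$ has law $\chi^2_{1+d/2}$. Theorem 2 gives $\mathcal W^2/(32b)\Rightarrow\mathcal R(\varsigma)$. ∎

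### A.5 Proofs of Theorem 4 and Corollary 2

*Proof of Theorem 4.* The limit of $wI_w$ is Lemma 1(b). By passing to subsequences, we may assume $\sqrt wJ^{1/2}\delta\to\mu_0$, where $|\mu_0|^2=2\lambda$. For $0<s<1$, define

$$
\Xi_{w,N}(s)=\mathbb E_0e^{sU_{(N+1)w}},\qquad\Lambda(s)=\frac{\lambda s}{1-s}-G(s).
$$

We will show that $N^{-1}\log\Xi_{w,N}\to\Lambda$ as $w,N\to\infty$ at any relative rate. Hölder's inequality gives the uniform bound

$$
\mathbb E_0[e^{s\ell_t}\mid\mathcal F_{t-1}]\le\big\{\mathbb E_\infty(p_{\theta_0}/p_{\theta_\infty})^{1/(1-s)}\big\}^{1-s}\le e^{C_s/w}.\tag{19}
$$

*Step 1: a fixed number of windows.* The processes

$$
w^{-1/2}\sum_{i\le wr}J^{-1/2}\eta'(X_i^\top\theta_\infty)\xi_i,\qquad w^{-1/2}\sum_{i\le wr}J^{1/2}A^{-1}\xi_i
$$

converge jointly to Brownian motions $B_1,B_2$. Here $B_1$ is standard, $B_2$ has covariance $\Sigma$, and their cross-covariance is the identity. By Lemma 1(a), $\sqrt wJ^{1/2}\vartheta_{\lfloor wr\rfloor}$ converges jointly with them to

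$$
u(r)=\mu_0+B_2(r)-B_2(r-1),\qquad r\ge1.
$$

Taylor expansion gives

$$
\ell_t=\eta'(X_t^\top\theta_\infty)\,\vartheta_{t-1}^\top\xi_t+\delta^\top J\vartheta_{t-1}-\tfrac12\vartheta_{t-1}^\top J\vartheta_{t-1}+\text{remainder}.
$$

The remainder is a martingale difference of $L^2$ norm $O(1/w)$ plus a term of $L^1$ norm $O(w^{-3/2})$. Its sum over $O(w)$ steps is negligible.

By [15, Theorem 2.2], joint weak convergence of adapted integrands and of martingale integrators with bounded expected quadratic variation implies convergence of the stochastic integrals. Bound (19) at a slightly larger $s$ supplies uniform integrability. Thus, for fixed $L$,

$$
\Xi_{w,L}(s)\to\Xi_L(s):=\mathbb E\exp\Big\{s\int_1^{L+1}u^\top dB_1+s\int_1^{L+1}\big(\mu_0^\top u-\tfrac12|u|^2\big)dr\Big\}.\tag{20}
$$

*Step 2: the Gaussian growth rate.* Change measure by the stochastic exponential of $s\int_1^\cdot u^\top dB_1$. Novikov's condition holds on short intervals, since $u$ is Gaussian with bounded mean and variance. Under the new law $\widetilde{\mathbb P}$,

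$$
u(r)=\mu_0+\widetilde B(r)-\widetilde B(r-1)+s\int_{(r-1)\vee1}^ru,
$$

where $\widetilde B$ is Brownian with covariance $\Sigma$. Put $\beta=s(1-s)$ and $\bar u=u-\mu_0/(1-s)$. For a process $y$, write $\mathcal Z_L(y)=\widetilde{\mathbb E}\exp(-\frac\beta2\int_1^{L+1}|y|^2)$. Completing the square gives

$$
\Xi_L(s)=e^{\lambda sL/(1-s)}\mathcal Z_L(\bar u).
$$

Extend $\widetilde B$ to the whole line, and let $y$ be the stationary solution of

$$
y(r)=\widetilde B(r)-\widetilde B(r-1)+s\int_{r-1}^ry.
$$

It is given by a Neumann series and has exponentially decaying covariance. In an eigenbasis of $\Sigma$, its coordinates are independent, with spectral densities $v_j|k|^2/|1-sk|^2$.

On $[1,\infty)$, both $\bar u$ and $y$ have the form $y^0+z$. The common part $y^0$ is the centered Gaussian response to the increments of $\widetilde B$ after time $1$. In each case $z$ is determined by the earlier increments, and $z(r)=s\int_{r-1}^rz$ for $r\ge2$. So $z$ is independent of $y^0$ and decays geometrically.

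Condition on $z$. Symmetry of $y^0$ gives the lower bound below. Anderson's inequality [16], which says that shifting a centered Gaussian law cannot increase the mass of a symmetric convex set, gives the upper bound:

$$
\widetilde{\mathbb E}\exp\Big(-\frac\beta2\int_1^\infty|z|^2\Big)\,\mathcal Z_L(y^0)\le\mathcal Z_L(y^0+z)\le\mathcal Z_L(y^0).
$$

Hence $\mathcal Z_L(\bar u)\asymp\mathcal Z_L(y)$, uniformly in $L$.

We have $\mathcal Z_L(y)=\det(\mathrm{Id}+\beta\mathcal C_L)^{-1/2}$, where $\mathcal C_L$ is the covariance operator on an interval of length $L$. We use the continuous Szegő theorem [17] in the following form. If a scalar covariance $(2\pi)^{-1}\int e^{i\omega r}f(\omega)d\omega$ and its density $f\ge0$ are both integrable, then

$$
L^{-1}\log\det(\mathrm{Id}+\beta\mathcal C_L)\to\frac1{2\pi}\int\log(1+\beta f).
$$

Fischer's determinant inequality also gives $\mathcal Z_L(y)\ge\mathcal Z_{L-1}(y)\mathcal Z_1(y)$. Consequently,

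$$
L^{-1}\log\Xi_L(s)\to\Lambda(s),\qquad\sup_{L\ge1}\frac{\Xi_{L-1}(s)}{\Xi_L(s)}<\infty.\tag{21}
$$

The convergence is locally uniform in $s$, by convexity.

Taking $\mu_0=0$ in this computation shows that $G$ is concave. By (5), it is positive and smooth on $(0,1)$. Since $\int|k|^2=2\pi$, we have $G(s)/s\to\tau/2$ as $s\downarrow0$. Thus $(1-s)G(s)/s$ decreases strictly from $\tau/2$ to $0$, as claimed before (6). It follows that $\Lambda<0$ on $(0,\alpha)$, while $\Lambda>0$ and $\Lambda'>0$ on $(\alpha,1)$.

*Step 3: an upper bound for all horizons.* Let $\zeta_j=(Z_{jw+1},\dots,Z_{(j+1)w})$. These blocks are i.i.d., and $D_j=U_{(j+1)w}-U_{jw}$ is a fixed function $D(\zeta_{j-1},\zeta_j)$.

We use the averaging device for partly dependent sums; see [18]. Fix $L$ with $s'=s(L+1)/L<1$. For $l=0,\dots,L$, let $H_l$ be the sum of $D_1,\dots,D_N$ with the indices $j\equiv l\pmod{L+1}$ omitted. Then $s\sum_jD_j$ is the average of the $s'H_l$.

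Given $\zeta_0$, each $H_l$ is a sum of independent runs. All but the first and last have the law of $D_1+\dots+D_L$, and (19) bounds those two. Convexity of the exponential yields

$$
\mathbb E_0[e^{sU_{(N+1)w}}\mid\zeta_0]\le C_{L,s}\,\Xi_{w,L}(s')^{N/(L+1)}.\tag{22}
$$

Let $w,N\to\infty$ and then $L\to\infty$. By (20) and (21), $\limsup N^{-1}\log\Xi_{w,N}(s)\le\Lambda(s)$.

*Step 4: the matching lower bound.* Fix $p>1$ with $ps<1$, and let $p'$ be its conjugate. Tilt the law of $(\zeta_0,\dots,\zeta_l)$ by $e^{s(D_1+\dots+D_l)}/\Xi_{w,l}$. Let $f_l^-$ and $f_l^+$ be the densities of the first and last marginals relative to the original block law, with $f_0^\pm=1$. With $c_l=\Xi_{w,l-1}/\Xi_{w,l}$,

$$
f_l^+(\zeta')=c_l\,\mathbb E_\zeta\big[f_{l-1}^+(\zeta)e^{sD(\zeta,\zeta')}\big],\qquad f_l^-(\zeta)=c_l\,\mathbb E_{\zeta'}\big[e^{sD(\zeta,\zeta')}f_{l-1}^-(\zeta')\big].
$$

By (20) and (21), $c_l\le C$ for all $l\le L$ once $w\ge w_0(L)$, with $C$ independent of $L$. By (19), $\sup_\zeta\|e^{sD(\zeta,\cdot)}\|_p\le C$.

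Minkowski's inequality now gives $\|f_l^+\|_p\le C$. Hölder's inequality gives

$$
\|f_l^-\|_\infty\le C\|f_{l-1}^-\|_{p'}\le C\|f_{l-1}^-\|_\infty^{1/p}.
$$

By induction, $\|f_L^-\|_\infty$ is also bounded independently of $L$.

Let $N=j(L+1)-1$. Split $\zeta_0,\dots,\zeta_N$ into $j$ groups of $L+1$ blocks, and tilt each group independently. Each of the $j-1$ terms $D_i$ that joins two groups has tilted mean at least

$$
-\|f_L^+\|_p\,\|f_L^-\|_\infty\,\|D_1\|_{p'}\ge-C.
$$

Here $\|D_1\|_{p'}\le C$ by Lemma 1(a) and Burkholder's inequality. Jensen's inequality gives $\Xi_{w,N}\ge(\Xi_{w,L})^je^{-Cj}$. By (19), rounding an arbitrary $N$ up to this form costs at most a factor $e^{C_sL}$.

Let $w,N\to\infty$ and then $L\to\infty$. Together with Step 3, this proves

$$
N^{-1}\log\Xi_{w,N}(s)\to\Lambda(s),\qquad0<s<1.\tag{23}
$$

*Step 5: the delay.* Fix $s\in(\alpha,1)$ and $0<\varepsilon<\min\{\Lambda'(s),\Lambda(s)/2\}$. Put $N=\lceil b/(\Lambda'(s)-\varepsilon)\rceil$ and $t=(N+1)w$. Under the law tilted by $e^{sU_t}$, (23) and Chernoff's bound give $U_t/N\to\Lambda'(s)$ in probability. Undoing the tilt,

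$$
\mathbb P_0(U_t\ge b)\ge\exp\big[N\{\Lambda(s)-s\Lambda'(s)-s\varepsilon-o(1)\}\big]\ge e^{-sb}.
$$

By (11), $\bar T\le Cbe^{sb}$. Hence $\limsup b^{-1}\log\bar T\le\alpha$.

If $\alpha=0$, the reverse bound follows from $\bar T\ge1$. Otherwise fix $0<s_0<s<\alpha$. Since $\Lambda(s)<0$, (22) with a large fixed $L$ gives, for all $i\ge w$ and $N\ge0$,

$$
\mathbb E_0[e^{s(U_{i+Nw}-U_i)}\mid\mathcal F_i]\le Ce^{-cN}.
$$

By (19), $e^{sU_t-C_st/w}$ is a supermartingale. Apply its maximal inequality on each interval $[i+Nw,i+(N+1)w]$ and sum over $N$. This gives

$$
\mathbb P_0\Big(\sup_{t\ge i}(U_t-U_i)\ge z\;\Big|\;\mathcal F_i\Big)\le Ce^{-sz},
$$

so $\mathbb E_0[\sup_{t\ge i}e^{s_0(U_t-U_i)}\mid\mathcal F_i]\le C$.

As $s_0<1$, we have $e^{s_0W_t}\le e^{s_0(W_{t-1}+\ell_t)}+q_t$. Iterating this and using Lemma 1(c),

$$
e^{s_0b}\le\mathbb E_0\sum_{i=w}^{T-1}q_i\sup_{t\ge i}e^{s_0(U_t-U_i)}\le C\bar T.
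$$

Thus $b^{-1}\log\bar T\to\alpha$. The expression in terms of $\gamma$ follows from Theorem 1. ∎

*Proof of Corollary 2.* Put $\varepsilon=1-s$ and substitute $\omega=\sqrt\varepsilon\,z$ in (5). Since $|k|\le1$,

$$
|1-sk|^2-s|1-k|^2=(1-s)(1-s|k|^2)\ge0.
$$

Also $|k|/|1-k|\le C/|\omega|$. The $j$th integrand is therefore bounded by $\log(1+C/z^2)$. It converges to $\log(1+4v_j/z^2)$, whose integral is $4\pi\sqrt{v_j}$. Hence

$$
G(1-\varepsilon)\sim\sqrt\varepsilon\,\operatorname{tr}\Sigma^{1/2}.
$$

Substituting in (6) gives $\lambda\sim(1-\alpha)^{3/2}\operatorname{tr}\Sigma^{1/2}$. The last assertion holds because the left side of (6) is strictly increasing in each $v_j$ and strictly decreasing in $\alpha$. ∎
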